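# The complexity of estimating the number of hyperplanes in max–min separability

Claude

*Autonomous unpublished manuscript*

We consider the problem of estimating the least number $l$ of hyperplanes in a max–min function separating two finite point sets in $\mathbb R^n$. For every fixed $n\ge 2$, a separating function with $O(l^{\lfloor n/2\rfloor}\log 2l)$ hyperplanes can be found in polynomial time. We prove that this exponent is optimal in every dimension. Unless satisfiability has randomized subexponential algorithms, no polynomial time algorithm can even compute a number between $l$ and $O(l^{\lfloor n/2\rfloor-\varepsilon})$. In particular, the best approximation ratio is at most logarithmic in dimensions two and three and is polynomial from dimension four on. Every exponent smaller than $\lfloor (n+2)/4\rfloor$ is excluded assuming only $\mathrm P\ne\mathrm{NP}$.

*Keywords:* Classification; Max–min separability; Hardness of approximation; Upper bound theorem

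## 1. Introduction

Many methods of supervised classification separate two finite training sets $A,B\subset\mathbb R^n$ by a function from a prescribed class. Linear functions lead to linear programming [1], and maxima of linear functions lead to polyhedral separability [2]. Neither class separates all pairs of sets. In the paper [3], Bagirov introduced max–min separability and proved that it applies to any two disjoint finite sets. His algorithm takes the number of hyperplanes as given, and the paper ends with the problem of finding an algorithm that estimates this number. Algorithms that add hyperplanes incrementally were developed later (see [4]).

When the dimension is part of the input, problems of this kind are known to be hard. Separation by two hyperplanes is NP-complete [5], and inapproximability results are proved in refs. [6–8]. These reductions use spaces of growing dimension. In fixed dimension, set covering approximates the number of hyperplanes needed for *polyhedral* separation within a logarithmic factor [9,10]. Unions of sets of bounded complexity can be treated in the same way [11]. A max–min function, however, describes a union of polyhedra in which both the number of polyhedra and the numbers of their facets are unbounded. We know of no earlier polynomial lower bound on the approximation ratio for this problem in any fixed dimension.

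In this article we determine, up to an arbitrarily small change in the exponent, how well the problem from ref. [3] can be solved in each fixed dimension. Let $l$ be the least number of hyperplanes and let $s=\lfloor n/2\rfloor$. Covering $B$ by simplices gives a separating function with $O(l^s\log 2l)$ hyperplanes. This algorithm combines standard tools. It appears wasteful, because it replaces a polyhedron by all the simplices of a triangulation. Our main result (Theorem 2) is that the loss cannot be avoided, even if only a numerical estimate of $l$ is required. The exponent in the upper bound theorem for polytopes is therefore the exact limit of efficient estimation.

The proof has a geometric part and a combinatorial part. In the first, we embed an $s$-dimensional grid in $\mathbb R^{2s}$ so that the midpoint of two grid points behaves like their coordinatewise maximum. Blocking a pair of points by its midpoint is a familiar device (see, for example, [8]). Rapidly growing coordinates are used to make convexity combinatorial in ref. [12]. In the second part, we turn a theorem of Khot and Saket [13] into a nearly maximal gap for covering by rectangles. We use the randomized graph products of Berman and Schnitger [14]. A nearly maximal gap for a single rectangle was obtained in ref. [15] under the small set expansion hypothesis. The analogous passage from one large independent set to a colouring was made, by a different method, in ref. [16].

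The article is organized as follows. Section 2 contains definitions and the known results that we use. The algorithm is given in section 3. The embedding of the grid is studied in section 4, and the covering problem in section 5. The lower bounds are proved in section 6. Section 7 contains conclusions.

## 2. Preliminaries

Throughout, $n\ge2$ is fixed, $s=\lfloor n/2\rfloor$ and $[M]=\{1,\dots,M\}$. Constants in $O(\cdot)$ may depend on $n$ and on other fixed parameters.

### 2.1 *Max–min separability*

Let $A,B\subset\mathbb Q^n$ be disjoint nonempty finite sets, and let $p=|B|$. Affine functions $\langle x^j,z\rangle-y_j$, $j\in[l]$, which we also call hyperplanes, and a partition of $[l]$ into groups $J_1,\dots,J_r$ define the function

$$\varphi(z)=\max_{i\in[r]}\min_{j\in J_i}\{\langle x^j,z\rangle-y_j\}.\tag{1}$$

**DEFINITION 1** *The number $l(A,B)$ is the least $l$ for which some function* (1) *is negative on $A$ and positive on $B$.*

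*Remark 1* Consider the open polyhedra

$$P_i=\{z:\langle x^j,z\rangle>y_j\ \text{ for all } j\in J_i\}.$$

If $\varphi$ separates the sets, then these polyhedra cover $B$ and miss $A$. Conversely, such polyhedra give a separating function after a small increase of all $y_j$. Hence $l(A,B)$ is the least total number of inequalities in a cover of $B$ by open polyhedra missing $A$.

**DEFINITION 2** *An estimation algorithm with bound $\Phi$ receives $A$ and $B$, written in binary, and returns a number $L$ such that $l(A,B)\le L\le\Phi$. A randomized algorithm must do so with probability at least $2/3$.*

An algorithm that constructs a separating function is an estimation algorithm, with $L$ equal to the number of hyperplanes it uses.

### 2.2 *Polytopes and set covering*

We use the following results.

**(F1)** Open halfspaces cut out at most $(N+1)^{n+1}$ subsets of an $N$-point set in $\mathbb R^n$. Intersections of $n+1$ open halfspaces form a set system whose VC-dimension and dual VC-dimension are bounded in terms of $n$ (see [17, chapter 10]).

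**(F2)** An $n$-dimensional polytope with $h$ facets has $O(h^s)$ vertices [18].

**(F3)** Suppose that an explicitly given set system has bounded dual VC-dimension and admits a cover by $\kappa$ sets. Then a cover by $O(\kappa\log2\kappa)$ sets can be found in deterministic polynomial time [10].

### 2.3 *Hard problems on graphs*

The main result uses the following standard assumption, which is implied by the randomized exponential time hypothesis.

**(H)** There is $\eta>0$ such that no randomized algorithm with bounded error decides the satisfiability of Boolean formulas of length $\sigma$ in time $2^{O(\sigma^\eta)}$.

We write $\mu$ for the uniform probability measure on the finite set under consideration, and $\Gamma(S)$ for the neighbourhood of a vertex set $S$. The next statement is the theorem of Khot and Saket [13], in the form of a reduction.

**(F4)** For all $\tau,\gamma,\eta>0$ there are a constant $\beta\in(0,1]$ and a reduction, running in time $2^{O(\sigma^\eta)}$, from formulas of length $\sigma$ to bipartite graphs with sides $V,U$, such that

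(i) if the formula is satisfiable, then some $S\subset V$ has $\mu(S)\ge\beta$ and $\mu(\Gamma(S))\le\gamma$;

(ii) otherwise, every $S\subset V$ with $\mu(S)\ge\tau\beta$ has $\mu(\Gamma(S))\ge1-\gamma$.

The last two results are needed only in section 6.2. Here $\chi$ is the chromatic number of a graph with $M$ vertices.

**(F5)** For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $\chi\le M^\delta$ from $\chi\ge M^{1-\delta}$ [16,19].

**(F6)** There is a probability distribution on the vertices that gives every independent set mass at most $(1+\ln M)/\chi$. This follows from ref. [20] by linear programming duality.

## 3. An estimation algorithm

Let $\mathcal C$ be the family of those subsets of $A\cup B$ that are cut out by an intersection of $n+1$ open halfspaces and contain no point of $A$. Let $\kappa$ be the least number of members of $\mathcal C$ covering $B$.

**PROPOSITION 1** *We have $\kappa\le p$ and $\kappa=O(l(A,B)^s)$.*

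*Proof* Every point of $B$ lies in a small open simplex missing $A$, so $\kappa\le p$.

Take an optimal separating function and one of its polyhedra $P_i$ that meets $B$. Intersect it with a large simplex, and move the bounding hyperplanes inwards by small generic amounts. We obtain a simple polytope that lies in $P_i$, contains $B\cap P_i$ in its interior, and has at most $|J_i|+n+1$ facets. By (F2) it has $O(|J_i|^s)$ vertices.

The barycentric subdivision of a simple polytope has $n!$ simplices per vertex. Each of these closed simplices misses $A$, so it lies in a slightly larger open simplex missing $A$. Summing over $i$ and using $\sum_i|J_i|^s\le l(A,B)^s$ completes the proof. ■

**THEOREM 1** *There is a deterministic polynomial time algorithm that finds a separating function* (1) *with $L$ hyperplanes, where, for $l=l(A,B)$,*

$$L=O(l^s\log2l)\qquad\text{and}\qquad L=O\big(l\,p^{1-1/s}\log2p\big).$$

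*Proof* We first list the subsets of $A\cup B$ cut out by open halfspaces, each with a rational hyperplane. To do so, we add the points one at a time and test both extensions of each listed subset by linear programming. By (F1) this takes polynomial time, and so does the construction of $\mathcal C$.

By (F1) and (F3) we find a cover of $B$ by $O(\kappa\log2\kappa)$ members of $\mathcal C$. Each gives a group of $n+1$ hyperplanes. Both bounds follow from Proposition 1, because $\min\{p,l^s\}\le l\,p^{1-1/s}$. ■

*Remark 2* For $n=2$ and $n=3$ the approximation ratio is $O(\log2l)$. From now on we assume that $s\ge2$. Appending a zero coordinate to all points does not change $l(A,B)$, so it suffices to construct hard instances in $\mathbb R^{2s}$.

## 4. Sets generated by a grid

For $u,v\in[M]^s$, let $u\vee v$ be their coordinatewise maximum. We put

$$\nu(u)=(4^{u_1},16^{u_1},\dots,4^{u_s},16^{u_s})\in\mathbb R^{2s},\qquad \nu(u,v)=\tfrac12\big(\nu(u)+\nu(v)\big).$$

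For $i\in[s]$ and $a\in[M]$, we define the affine function

$$\psi_{ia}(z)=16^{-a}z_{2i}-2\cdot4^{-a}z_{2i-1}+\tfrac12 .$$

**PROPOSITION 2** *The value $\psi_{ia}(\nu(u,v))$ is negative if $(u\vee v)_i=a$ and positive otherwise.*

*Proof* We have $\psi_{ia}(\nu(u))=(4^{u_i-a}-1)^2-\frac12$. This number lies in $(0,\frac12)$ if $u_i<a$, equals $-\frac12$ if $u_i=a$, and exceeds $8$ if $u_i>a$. The assertion follows by averaging the values at $\nu(u)$ and $\nu(v)$. ■

**DEFINITION 3** *Two disjoint nonempty sets $D_A,D_B\subset[M]^s$ generate the sets*

$$A=\{\nu(u,v):u,v\in[M]^s,\ u\vee v\in D_A\},\qquad B=\{\nu(u):u\in D_B\}.\tag{2}$$

*The trace of a set $P\subset\mathbb R^{2s}$ is $\{u\in[M]^s:\nu(u)\in P\}$.*

The case $u=v$ is allowed in (2). By Proposition 2 the point $\nu(u,v)$ determines $u\vee v$, so $A\cap B=\emptyset$. The two sets have at most $M^{2s}$ points in total, and their coordinates are integers with $O(M)$ bits.

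A *box* is a product $S_1\times\dots\times S_s$ of arbitrary subsets of $[M]$. A product of two sets is called a *rectangle*.

**PROPOSITION 3** *Let $A$ and $B$ be given by* (2).

(i) *If $D_B$ is covered by $\rho$ boxes missing $D_A$, then $l(A,B)\le sM\rho$.*

(ii) *If $X$ is the trace of a convex set missing $A$, then $u\vee v\notin D_A$ for all $u,v\in X$.*

*Proof* (i) To a box $S_1\times\dots\times S_s$ we assign the polyhedron given by $\psi_{ia}>0$ for all $i\in[s]$ and $a\in[M]\setminus S_i$. It has at most $sM$ inequalities. By Proposition 2, it contains $\nu(u,v)$ if and only if the box contains $u\vee v$. Hence these polyhedra cover $B$ and miss $A$.

(ii) A convex set containing $\nu(u)$ and $\nu(v)$ contains $\nu(u,v)$. ■

The next two propositions bound the size of a trace. Let $W(X)\subset[M]$ be the set of all numbers that occur as a coordinate of a point of $X$, and let $m=s(s-1)/2$.

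**PROPOSITION 4** *Let $X\subset[M]^s$ and let $g$ be a positive integer. Assume that for all $i<j$ the set*

$$\{((u\vee v)_i,(u\vee v)_j):u,v\in X\}\tag{3}$$

*contains no rectangle $S\times T$ with $|S|=|T|=g$. Then $|X|\le s(2g)^m|W(X)|$.*

*Proof* We use the coordinatewise partial order. Let $X_{ij}$ be the projection of $X$ to the coordinates $i,j$. Suppose that it contains an antichain $(a_1,b_1),\dots,(a_{2g},b_{2g})$. We may assume that $a_1<\dots<a_{2g}$, and then $b_1>\dots>b_{2g}$. In this case the set (3) contains

$$\{a_{g+1},\dots,a_{2g}\}\times\{b_1,\dots,b_g\},$$

which is impossible. By Dilworth's theorem, $X_{ij}$ can be partitioned into at most $2g$ chains.

Classify the points of $X$ by the chains containing their $m$ projections. There are at most $(2g)^m$ classes. Two incomparable points have incomparable projections to some pair of coordinates, so each class is a chain.

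Along a chain, the sum of the ranks of the coordinates in $W(X)$ strictly increases. Thus a chain has at most $s|W(X)|$ points. ■

**PROPOSITION 5** *Let $M=2k$, let $Z$ be a uniformly random $k$-element subset of $[M]$, and put*

$$\lambda=4+(2s+1)\log_2(M^s+1).$$

*With probability at least $14/15$, the following holds for all $h\ge1$. If the trace $X$ of an intersection of $h$ open halfspaces lies in $Z^s$, then $|W(X)|\le\lambda h$.*

*Proof* By (F1), intersections of $h$ open halfspaces have at most $2^{(\lambda-4)h}$ different traces. This family does not depend on $Z$. A fixed trace $X$ lies in $Z^s$ only if $W(X)\subset Z$, which has probability at most $2^{-|W(X)|}$. The probability of failure is therefore at most

$$\sum_{h\ge1}2^{(\lambda-4)h}\,2^{-\lambda h}=\frac1{15}.\qquad■$$

## 5. Covering by rectangles

In this section we transform the graphs from (F4) into instances of a covering problem. Let $S$ and $T$ be subsets of the left and right sides of a bipartite graph $G$. We call the pair $(S,T)$ *free* if no edge joins $S$ to $T$, and we put

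$$\omega(G)=\max_{(S,T)\text{ free}}\min\{\mu(S),\mu(T)\}.$$

Fix $\eta>0$ and an integer $Q\ge3$. Set

$$K=2Q+4,\qquad\gamma=2^{-K-2},\qquad\tau=\frac{2^{-K}}{2K}.$$

Let $\beta$ be the constant given by (F4), and let $G$, with sides $V,U$, be the graph produced from a formula of length $\sigma$. We also use the constants

$$q=K\lceil1/\beta\rceil,\qquad c=2^{-q}.$$

Note that $q\ge K\ge10$ and $q\tau\beta\le2^{-K}$.

### 5.1 *Amplification of the gap*

We say that a tuple of vertices of $U$ *dominates* a tuple of vertices of $V$ if every entry of the second has a neighbour among the entries of the first. Let $b(h,j)$ be the probability of fewer than $j$ successes in $h$ independent trials with success probability $1-\gamma$. The following induction is modelled on the proof of the Sauer–Shelah lemma.

**PROPOSITION 6** *Assume that the formula is unsatisfiable. If $T\subset U^h$ and $\mu(T)>b(h,j)$, then the tuples in $V^j$ dominated by no member of $T$ have measure at most $j\tau\beta$.*

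*Proof* We use induction on $h$. If $j=0$, then $T$ is nonempty and the assertion is clear. If $h=0<j$, then $b(h,j)=1$ and there is nothing to prove.

Let $h,j\ge1$, and let $T_u\subset U^{h-1}$ be the section of $T$ with first entry $u$. If $\mu(T_u)>b(h-1,j)$ for some $u$, we apply the induction hypothesis to $T_u$. Otherwise put

$$U_0=\{u:\mu(T_u)>b(h-1,j-1)\}.$$

Since $b(h-1,j)\ge b(h-1,j-1)$, the inequality $\mu(U_0)\le\gamma$ would give

$$\mu(T)\le\gamma\, b(h-1,j)+(1-\gamma)\,b(h-1,j-1)=b(h,j).$$

Hence $\mu(U_0)>\gamma$. By (F4)(ii), the vertices of $V$ without a neighbour in $U_0$ have measure less than $\tau\beta$.

For every other $v\in V$, choose a neighbour $u\in U_0$. By induction, the members of $T_u$ dominate all of $V^{j-1}$ except for a set of measure at most $(j-1)\tau\beta$. Thus the members of $T$ dominate all but this fraction of the tuples beginning with $v$. Adding the two exceptional measures completes the proof. ■

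Define a bipartite graph $G_1$ as follows. A left vertex is a list of $q$ tuples from $V^q$, and a right vertex is a tuple from $U^{2q}$. They are adjacent if the right vertex dominates at least one tuple of the list.

**PROPOSITION 7** *If the formula is satisfiable, then $\omega(G_1)\ge c$. Otherwise $\omega(G_1)\le c^K$.*

*Proof* In the satisfiable case, take $S$ from (F4)(i). The lists in which every tuple has an entry in $S$ have measure at least

$$\big(1-(1-\beta)^q\big)^q\ge2^{-q}.$$

The right vertices with no entry in $\Gamma(S)$ have measure at least $(1-\gamma)^{2q}\ge2^{-q}$. These two sets form a free pair.

In the unsatisfiable case, let $(S,T)$ be a free pair of $G_1$ with $\mu(T)>c^K$. We have

$$b(2q,q)\le\binom{2q}{q}\gamma^q\le(4\gamma)^q=c^K.$$

By Proposition 6, the tuples in $V^q$ dominated by no member of $T$ have measure at most $q\tau\beta\le2^{-K}$. Every list in $S$ consists of such tuples. Hence $\mu(S)\le2^{-Kq}=c^K$. ■

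### 5.2 *From one free pair to a cover*

A separating function must be positive at every point of $B$. One large free pair is therefore not enough, and we need a cover with no exceptions.

Let $H\times H'$ denote the bipartite graph whose sides are the products of the corresponding sides of $H$ and $H'$, two vertices being adjacent if they are adjacent in both components.

**PROPOSITION 8** *We have $\omega(H\times H')\le\omega(H)+\omega(H')$.*

*Proof* Let $\mu(S)$ and $\mu(T)$ exceed $\omega(H)+\omega(H')$. The left vertices $v$ of $H$ whose sections satisfy $\mu(S_v)>\omega(H')$ have measure greater than $\omega(H)$. The same holds for the right vertices $u$ with $\mu(T_u)>\omega(H')$. So some such $v$ and $u$ are adjacent in $H$. An edge of $H'$ joins $S_v$ to $T_u$, and therefore $(S,T)$ is not free. ■

Let $G_0$ be the graph with both sides equal to $\mathbb F_2^{2Kq}$, in which two vectors are adjacent if their scalar product is $1$. Each side has $c^{-2K}$ vertices, and at least half of all pairs are nonadjacent. The two sets of a free pair span orthogonal subspaces, so $\mu(S)\mu(T)\le c^{2K}$. Hence $\omega(G_0)\le c^K$.

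Let $G_2$ be the product of $G_0$ and $c^{-3}$ copies of $G_1$. If the formula is unsatisfiable, then Propositions 7 and 8 give

$$\omega(G_2)\le(c^{-3}+1)c^K\le c^{K-4}=c^{2Q}.\tag{4}$$

Let $w$ be the number of vertices of $G_2$, and put

$$t=\lceil\log_2(w+\sigma)\rceil,\qquad g=c^{-t},\qquad k=g^Q.\tag{5}$$

Then $g\ge\sigma$, and $k$ is polynomial in $\sigma$ and the size of $G$.

We draw $k$ words of length $t$ over the left side of $G_2$ and $k$ such words over its right side. All letters are independent and uniform. For $a,b\in[k]$, we compare the $a$th left word with the $b$th right word and declare that

- $(a,b)\in E$ if at some position the two letters are adjacent in $G_2$;
- $(a,b)\in F$ if at every position the $G_0$-components of the two letters are nonadjacent.

Clearly $E\cap F=\emptyset$. For each pair $(a,b)$ we have

$$\Pr[(a,b)\in F]\ge2^{-t}\ge2/g.\tag{6}$$

**PROPOSITION 9** *With probability at least $1-1/g$, the following holds.*

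(i) *If the formula is satisfiable, then $F$ is covered by at most $g^8$ rectangles missing $E$.*

(ii) *If it is unsatisfiable, then every rectangle $S\times T\subset[k]^2$ with $|S|,|T|\ge g$ meets $E$.*

*Proof* (i) Let $(S^*,T^*)$ be a free pair of $G_1$ with both measures at least $c$. We use two kinds of free pairs in $G_2$.

A *main* pair is obtained by choosing one of the $G_1$-components and requiring it to lie in $S^*$ on the left and in $T^*$ on the right. There are $c^{-3}$ main pairs. An *auxiliary* pair is obtained by prescribing two nonadjacent $G_0$-components. There are at most $c^{-4K}$ auxiliary pairs.

Choose one of these pairs at each of the $t$ positions, using auxiliary pairs at no more than $t/K$ positions. The words whose letters belong to the chosen sets define a rectangle in $[k]^2$ missing $E$. The number of choices is at most

$$(c^{-3}+1)^t\,(c^{-4K})^{t/K}\le c^{-8t}=g^8.$$

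Call a position *bad* for $(a,b)$ if no main pair contains the two letters at this position. If $(a,b)\in F$, then an auxiliary pair is available at every position. So $(a,b)\in F$ is covered whenever it has at most $t/K$ bad positions.

For a fixed $(a,b)\in[k]^2$, the positions are bad independently, each with probability at most $(1-c^2)^{c^{-3}}\le2^{-1/c}$. The probability that some pair has more than $t/K$ bad positions is thus at most

$$k^2\,2^t\,2^{-t/(cK)}=2^{\,t(2Qq+1-2^q/K)}.$$

As $q\ge K\ge10$, we have $2^q/K\ge q^3/K\ge Kq=2Qq+4q$. So this probability is at most $2^{-qt}=1/g$.

(ii) Suppose that $S\times T$ misses $E$ and $|S|,|T|\ge g$. At each position, the letters of the words indexed by $S$ and by $T$ form a free pair of $G_2$. By (4), one of these two sets of letters has measure at most $c^{2Q}$. On one of the two sides this happens at $t/2$ or more positions. On that side, at least $g$ of the drawn words lie in a product of $t$ sets of letters, and this product has measure at most $c^{Qt}=1/k$.

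There are at most $2^{tw}$ such products on the two sides together. A fixed one contains at least $g$ drawn words with probability at most

$$\binom kg k^{-g}\le\frac1{g!}\le2^{1-g}.$$

By (5), $tw+1\le4^t\le g/2$. The probability of failure is therefore at most $2^{-g/2}\le1/g$. ■

## 6. Hardness of estimation

### 6.1 *The optimal exponent*

**PROPOSITION 10** *Fix $s\ge2$ and $\delta,\eta>0$. There is a randomized reduction, running in time $2^{O(\sigma^\eta)}$, that maps a formula of length $\sigma$ to an integer $k\ge\sigma$ and disjoint sets $A,B\subset\mathbb Z^{2s}$ with $|B|\le k^s$. For large $\sigma$, with probability at least $9/10$,*

(i) *if the formula is satisfiable, then $l(A,B)\le k^{1+\delta}$;*

(ii) *if it is unsatisfiable, then $l(A,B)\ge k^{s-\delta}$.*

*Proof* Choose an integer $Q\ge\max\{s^2,4s^2/\delta\}$, and let $g$ and $k$ be as in (5). For each of the $m$ pairs $i<j$ in $[s]$, draw an independent copy $(E_{ij},F_{ij})$ of $(E,F)$. Put $M=2k$, draw $Z$ as in Proposition 5, and identify $[k]$ with $Z$ in increasing order. Define

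$$D_B=\{u\in Z^s:(u_i,u_j)\in F_{ij}\text{ for all }i<j\},$$

$$D_A=\big([M]^s\setminus Z^s\big)\cup\{u\in Z^s:(u_i,u_j)\in E_{ij}\text{ for some }i<j\}.$$

These sets are disjoint. The reduction returns the sets $A,B$ generated by them, or any fixed instance if $D_B=\emptyset$. Apart from the construction of $G$, its running time is polynomial in $k$.

We first estimate $|D_B|$. By (6), its expectation is at least $2k^sg^{-m}$. If $u,v\in[k]^s$ satisfy $u_i\ne v_i$ for all $i$, then the events $u\in D_B$ and $v\in D_B$ depend on disjoint collections of words and are independent. So the variance of $|D_B|$ is at most $sk^{2s-1}$. By Chebyshev's inequality,

$$|D_B|\ge k^sg^{-m}\tag{7}$$

except with probability at most $sg^{2m}/k\le s/g$.

Hence (7), the conclusion of Proposition 5 and the conclusion of Proposition 9 for all $m$ copies hold together with probability at least $14/15-(m+s)/g$. This exceeds $9/10$ for large $\sigma$. Assume that all of them hold.

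(i) For every $i<j$, choose a rectangle $R_{ij}$ from the cover of $F_{ij}$. The set

$$\{u\in Z^s:(u_i,u_j)\in R_{ij}\text{ for all }i<j\}$$

is a box missing $D_A$. These boxes cover $D_B$, and there are at most $g^{8m}$ of them. By Proposition 3(i),

$$l(A,B)\le2sk\,g^{8m}\le k\,g^{4s^2}\le k^{1+\delta}.$$

(ii) Let $P$ be an intersection of $h$ open halfspaces that misses $A$, and let $X$ be its trace. Proposition 3(ii) with $u=v$ gives $X\subset Z^s$. By Proposition 5, $|W(X)|\le\lambda h$.

Proposition 3(ii) also shows that the set (3) misses $E_{ij}$ for all $i<j$. By Proposition 9(ii), this set contains no rectangle with both sides of size $g$. Proposition 4 now gives

$$|P\cap B|\le|X|\le s(2g)^m\lambda h.$$

We sum this inequality over the polyhedra of an optimal separating function and use (7). This gives

$$l(A,B)\ge\frac{k^s}{s2^m\lambda\,g^{2m}}.$$

Here $2m=s^2-s$ and $\lambda=O(\log g)$. So for large $\sigma$ the right-hand side is at least $k^sg^{-s^2}\ge k^{s-\delta}$. ■

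**THEOREM 2** *Assume* (H). *Let $n\ge4$, $s=\lfloor n/2\rfloor$ and $\varepsilon>0$ be fixed, and write $l=l(A,B)$. There is no polynomial time estimation algorithm in $\mathbb R^n$, deterministic or randomized, with either of the bounds*

$$O(l^{\,s-\varepsilon})\qquad\text{or}\qquad O\big(l\,p^{\,1-1/s-\varepsilon}\big).$$

*Thus both exponents in Theorem 1 are optimal.*

*Proof* We may assume that $\varepsilon<1/2$. Suppose that such an algorithm exists. Taking the median of a constant number of runs, we make its probability of success at least $0.99$. Take $\eta$ from (H), put $\delta=\varepsilon/(2s)$, and run the algorithm on the sets from Proposition 10. With probability greater than $2/3$, both the reduction and the algorithm succeed. Consider this event.

If the formula is unsatisfiable, then $L\ge k^{s-\delta}$. If it is satisfiable, then the two bounds give, respectively,

$$L=O\big(k^{(1+\delta)(s-\varepsilon)}\big)\qquad\text{and}\qquad L=O\big(k^{1+\delta}\,k^{s-1-s\varepsilon}\big).$$

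In both cases $L=O(k^{s-\varepsilon/2})$. This is less than $k^{s-\delta}$ for large $\sigma$, because $\delta\le\varepsilon/4$. Comparing $L$ with $k^{s-\delta}$ therefore decides satisfiability in time $2^{O(\sigma^\eta)}$, which contradicts (H). ■

The error function of ref. [3] vanishes only at separating functions. This gives the following consequence for any method of minimizing it, including methods that choose the number of hyperplanes and their partition adaptively.

**COROLLARY 1** *Assume* (H), *and fix $n\ge4$ and $\varepsilon>0$. No polynomial time method reaches zero error on all pairs $A,B\subset\mathbb Q^n$ with $O(l(A,B)^{\lfloor n/2\rfloor-\varepsilon})$ hyperplanes.*

*Remark 3* All steps after (F4) take randomized polynomial time. The subexponential time in (H) comes from (F4) alone.

### 6.2 *A bound assuming only* $\mathrm P\ne\mathrm{NP}$

The same embedding gives a deterministic reduction from graph colouring. It uses a product of copies of the graph, as in ref. [6].

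**THEOREM 3** *Fix $n\ge6$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, there is no deterministic polynomial time estimation algorithm in $\mathbb R^n$ with bound $O(l(A,B)^{\lfloor(n+2)/4\rfloor-\varepsilon})$.*

*Proof* Let $d=\lfloor s/2\rfloor$, and note that $\lceil s/2\rceil=\lfloor(n+2)/4\rfloor$. Consider a graph on $[M]$ with at least one edge and with chromatic number $\chi$. For $b\in[M]$, put $\bar b=M+1-b$. For $a\in[M]^d$, put

$$\hat a=(a_1,\bar a_1,\dots,a_d,\bar a_d).$$

Let $D_B$ consist of the points of $[M]^s$ that begin with some $\hat a$. Let $D_A$ consist of the points $u$ such that $u_{2i-1}$ is adjacent to $\overline{u_{2i}}$ for some $i\in[d]$. If $s$ is odd, we remove from $D_B$ the points with an odd last coordinate, and we add to $D_A$ all grid points with an odd last coordinate. The two sets are disjoint. Let $A,B$ be generated by them.

For colour classes $C_1,\dots,C_d$ of an optimal colouring, take the box

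$$C_1\times\bar C_1\times\dots\times C_d\times\bar C_d,$$

multiplied by the set of even numbers in $[M]$ if $s$ is odd. These $\chi^d$ boxes cover $D_B$ and miss $D_A$. By Proposition 3(i),

$$l(A,B)\le sM\chi^d.\tag{8}$$

Now take an optimal separating function. We say that a group *serves* $a$ if the trace of its polyhedron contains a point beginning with $\hat a$. If $a_i<a_i'$ are adjacent, then the maximum of $(a_i,\bar a_i)$ and $(a_i',\bar a_i')$ is $(a_i',\bar a_i)$. By Proposition 3(ii), no group serves both $a$ and $a'$. Thus the tuples served by one group lie in a product of $d$ independent sets. Under the product of the distributions from (F6), they have mass at most $((1+\ln M)/\chi)^d$.

The groups serving a fixed $a$ contain at least $\Lambda$ hyperplanes in total, where $\Lambda=1$ for even $s$ and $\Lambda=(M-1)/2$ for odd $s$. The even case is clear. In the odd case, the union of their polyhedra contains $\nu((\hat a,b))$ exactly for even $b\in[M]$, so membership changes $M-1$ times as $b$ increases. An affine function restricted to these points is a polynomial of degree at most two in $4^b$. Hence membership in one open halfspace changes at most twice.

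Averaging over $a$, we get

$$l(A,B)\ge\Lambda\left(\frac{\chi}{1+\ln M}\right)^d.\tag{9}$$

In the two cases of (F5), the bounds (8) and (9) give, respectively,

$$l(A,B)\le sM^{1+d\delta}\qquad\text{and}\qquad l(A,B)\ge M^{\lceil s/2\rceil-d\delta-o(1)}.$$

For sufficiently small $\delta$, an algorithm with the stated bound distinguishes these cases for all large $M$. ■

## 7. Conclusions

We have studied the problem, posed in ref. [3], of estimating the number $l$ of hyperplanes needed for max–min separation. In each fixed dimension $n\ge2$, a separating function with $O(l^{\lfloor n/2\rfloor}\log2l)$ hyperplanes can be computed in polynomial time. Under (H), no smaller exponent can be guaranteed, even for a numerical estimate. From dimension four on, max–min separation is therefore much harder to approximate than polyhedral separation.

The matching lower bound uses (H). Under $\mathrm P\ne\mathrm{NP}$ alone we have proved only the exponent $\lfloor(n+2)/4\rfloor$. Our results concern exact separation in the worst case, and the coordinates of the hard instances have polynomial length but exponential magnitude. It remains open whether smaller exponents are possible for data with polynomially bounded integer coordinates.
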